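# ONE RANKING PER MISSING PARAMETER: THE EXACT BLACKWELL AMBIGUITY OF AN UNLINKED RELEASE

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark can report how outcomes relate to predictions and to context without linking predictions to context. Anonymous (2027) built one binary release of this kind in which every total Blackwell order of $M$ candidates, given context, occurs near a completion where all candidates are redundant. We determine how far this ambiguity extends. Take $n$ outcomes, $K$ contexts with distinct posteriors, and predictions with $q\ge n$ values. One release with strictly ordered standalone candidates realizes every *partial* order of dimension at most $D=n(K-1)(q-1)$, arbitrarily near one redundancy completion. For large $M$, no release reaches dimension $D+1$, and the largest number of orders supported by one release is $(M!)^{D+o(1)}$. We also find the exact local threshold when $q<n$. All total orders occur near *every* full-support redundancy completion with an informative context. For binary outcomes, the smallest alphabet product $Kq$ that supports all partial orders is $\Theta(M)$.

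## 1 Introduction

Consider a reader comparing diagnostic models that will be used together with a patient's age group. One table gives the joint law of the outcome $Y$ and the predictions $Z_{1:M}$. A second gives the law of $Y$ and the age group $C$. For each pair of models, the reader wants to know whether one is better under every loss once age is known, or whether the answer depends on the loss. These answers form the contextual Blackwell order. How many such orders can agree with the same two tables?

Theorem 1 of the DeployRank paper (Anonymous, 2027) gives at least $M!$. It constructs a binary release with strictly ordered standalone candidates in which every total contextual order occurs arbitrarily near one redundancy completion. That release is special: its candidates have independent symmetric errors, and their excess accuracies over chance sum to less than $1/2$. The theorem has no converse and does not address incomparable candidates.

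We measure ambiguity by *order dimension*, the least number of rankings whose intersection is a given partial order. Total orders have dimension one. We find the largest dimension up to which one release can realize every order. When $q\ge n$, it equals the number of parameters that the release omits from a single candidate's table. The paper has three results.

**Exact shattering dimension.** We retain the three conclusions of the DeployRank theorem, allow arbitrary alphabet sizes and almost any outcome–context table, and raise the dimension from one to its optimal value (Theorem 1).

**Shattering at every redundancy completion.** An informative context and a full-support redundancy completion already imply the all-order conclusion, with a multiplicative value gap that is uniform over losses (Theorem 2).

**Alphabet size for all partial orders.** For binary outcomes, we determine up to a constant factor the alphabet size needed to support every partial order (Theorem 3).

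## 2 Related Work

**Comparison under unknown dependence.** The informativeness order is due to Blackwell (1953). Couplings with fixed outcome–signal margins appear in unique information (Bertschinger et al., 2014) and robust aggregation (de Oliveira et al., 2023). Cheng & Börgers (2024) compare such couplings in the Blackwell order. The closest result is that of Anonymous (2027). We take from it the release model, the use of centered additive perturbations to move all candidates at once, and the geometric spacing used in Theorem 2.

**Dimension of informativeness orders.** Order dimension was introduced by Dushnik & Miller (1941). Kuramochi (2021) proves that the Blackwell order has infinite dimension, even with two states. There the experiments and their alphabets are chosen freely. Here the alphabets and both released laws are fixed before the order is requested.

**Degrees of freedom and containment orders.** Sidney et al. (1988) represent every order of dimension at most $2k$ by containment of $k$-gons, and obtain obstructions from crossing numbers. Alon & Scheinerman (1988) count sign patterns to show that families with $k$ degrees of freedom miss some order of dimension $k+1$. Our converses adapt these two arguments. The main new step is a construction that attains the parameter count under fixed margins, arbitrarily near redundancy, and with distinct standalone experiments.

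## 3 How Much an Unlinked Release Leaves Open

### 3.1 Release and comparison objects

**Information contract.** The outcome has $n\ge2$ values and the context has $K\ge2$. A *release* is a pair $\{P(Y,C),P(Y,Z_{1:M})\}$. A *completion* is a joint law $Q$ with these margins. It is a *redundancy completion* if $Y\perp Z_m\mid C$ for each $m$. We assume throughout that $P(Y,C)$ is strictly positive, and write
$$a_c=P(Y=\cdot,C=c),\qquad p_c=P(Y=\cdot\mid C=c),\qquad r=\dim\operatorname{span}\{a_1,\dots,a_K\}.$$

An *experiment* is a nonnegative matrix of joint masses, with rows indexed by outcomes. Write $B\preceq A$ if $B=AG$ for a row-stochastic matrix $G$, called a *garbling*. The contextual experiment $(C,Z_m)$ is the table
$$A^m=(A^m_1\mid\cdots\mid A^m_K),\qquad A^m_c(y,z)=Q(Y=y,C=c,Z_m=z).$$
A completion *realizes* a partial order $\mathcal P$ on $[M]$ if
$$A^i\preceq A^j\iff i\le_{\mathcal P}j.$$
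The *dimension* of $\mathcal P$ is the least number of linear orders with intersection $\mathcal P$.

**Losses.** A regular strictly proper loss $\ell$ is one whose Bayes risk $H_\ell$ is continuous and strictly concave. Let $V^*_{m,\ell}(C)$ be the fall in Bayes risk when $Z_m$ is added to $C$. If $Q$ realizes $\mathcal P$, then $i<_{\mathcal P}j$ gives $V^*_{i,\ell}(C)<V^*_{j,\ell}(C)$ for every such loss. Each member of an incomparable pair is strictly preferred under some such loss (Appendix A.1).

**Binary preview.** Let all alphabets be binary, let $p_1\ne p_2$, and put $h=(1,-1)^\top$. At redundancy, block $c$ of a candidate's table has the form $a_cw_c^\top$. Transfer $t\,a_2h^\top$ from block 2 to block 1. Both margins are unchanged. Block 2 still has rank one, while block 1 becomes informative. The opposite transfer, using $a_1$, makes block 2 informative. The two contexts can therefore carry two unrelated rankings, and near redundancy one candidate dominates another only if it leads in both.

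### 3.2 One release, every order up to the optimal dimension

**Theorem 1 (Exact shattering dimension).** *Fix $P(Y,C)$ with pairwise distinct posteriors $p_1,\dots,p_K$, and consider releases with this table and $q$-valued candidates, $q\ge2$. Put*
$$s=\min(n,q),\qquad D=(q-1)\bigl(Ks-\max(r,s)\bigr).$$

*(a) For every $M\ge2$, there are a release and a full-support completion $Q_0$ such that:*

1. *the standalone experiments satisfy $Z_1\succ\cdots\succ Z_M$ strictly;*
2. *$Y\perp Z_{1:M}\mid C$ under $Q_0$;*
3. *for every $\eta>0$, every partial order on $[M]$ of dimension at most $D$ is realized by a full-support completion within total variation $\eta$ of $Q_0$.*

*All standalone experiments can be taken arbitrarily close to any prescribed informative experiment obtained from $C$ by a strictly positive $K\times q$ garbling.*

*(b) For $M\ge M_0(n,K,q)$, every release has a partial order $\mathcal P$ of dimension at most $D+1$ with the following property. Each full-support redundancy completion has a neighborhood in which no completion realizes $\mathcal P$.*

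*(c) If $q\ge n$, then $D=n(K-1)(q-1)$, and the order in (b) can be chosen so that no completion at all realizes it. The largest number of partial orders realized by one release is $(M!)^{D+o(1)}$ as $M\to\infty$. The release in (a) attains this rate in every neighborhood of $Q_0$.*

Table 1: **Dimension up to which one release realizes every order.** Each entry from Theorem 1 is optimal for large $M$.

| Setting | Result | Dimension | Converse covers |
|---|---|---|---|
| $n=K=q=2$ | Anonymous (2027) | $1$ | none given |
| $n=K=q=2$ | Theorem 1 | $2$ | all completions |
| $n=q=10$, $K=2$ | Theorem 1 | $90$ | all completions |
| $q\ge n$ | Theorem 1 | $n(K-1)(q-1)$ | all completions |
| $q<n$ | Theorem 1 | $(q-1)(Kq-\max(r,q))$ | completions near redundancy |

**Mechanism and scope.** Near redundancy, a garbling between two contextual experiments cannot change the context, so the order is an intersection of $K$ within-context orders. Near a nondegenerate experiment, garblings form a polyhedral cone to first order. A pointed polyhedral cone of dimension $d$ can encode any $d$ rankings.

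The difficulty is that strictly ordered standalone experiments keep the candidates' tables a fixed distance apart, while the permitted perturbation tends to zero. We confine the standalone differences to $r$ contexts. In those contexts an exact rescaling shrinks the perturbation and preserves all comparisons. The remaining contexts are perturbed on a much finer scale, and the first $r$ absorb the resulting change in margins.

## 4 Which Releases Shatter

### 4.1 When redundancy alone suffices

Theorem 1 chooses its release. The next result takes the release as given, and allows dependent candidates with different alphabets.

**Theorem 2 (Every redundancy completion shatters).** *Let $Q_0$ be a full-support redundancy completion of a finite release in which each candidate has at least two values. Suppose that $p_c$ takes $k\ge2$ distinct values. For every partial order $\mathcal P$ of dimension at most $k$, every $\lambda\in(0,1)$, and every $\eta>0$, some full-support completion within total variation $\eta$ of $Q_0$ realizes $\mathcal P$ and satisfies*
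$$0<V^*_{i,\ell}(C)\le\lambda\,V^*_{j,\ell}(C)\qquad\text{whenever }i<_{\mathcal P}j,$$
*simultaneously for all regular strictly proper losses.*

In particular, any $M$ strictly positive garblings of an informative context are the standalone experiments of a shattered release: draw them independently given $C$. The release of Anonymous (2027) also meets the hypothesis, so it already supports every two-dimensional order. The bound $k$ cannot be raised in general, because Theorem 1 gives $D=K$ when $q=2$ and $r=K$.

### 4.2 When every partial order occurs

**Theorem 3 (Linear alphabet threshold).** *Let $Y$ be binary and let the candidates have $q$ values. If $(K-1)(q-1)\ge M/4$, the release of Theorem 1(a) realizes every partial order on $[M]$ in every neighborhood of $Q_0$. Conversely, there is a partial order on $[M]$ whose realization, by any completion of any release, requires $Kq\ge(1/8-o(1))M$.*

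## 5 Discussion

**Comparability is also unidentified.** Since $D\ge2$, the realized orders always include every chain and the antichain. The same release is thus compatible with all losses agreeing on any chosen ranking, and with losses disagreeing on every pair. This can happen even when each candidate is nearly as informative as the context.

**Limits of the results.** The theorems concern Bayes-optimal use of signals under population laws. They do not concern frozen rules or tables with a fixed number of rows. Absolute value gaps vanish near redundancy, so the results are consistent with the approximate-choice certificates of DeployRank. We leave open the nonlocal threshold for $q<n$, the exact threshold when contexts share a posterior, and the sharp constant in Theorem 3.

## 6 Conclusion

When predictions have at least as many values as the outcome, each parameter missing from a candidate's table can carry an independent ranking of all candidates. For large $M$ this is the most that any release permits, and it already occurs arbitrarily near redundancy.

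## Reproducibility statement

The results are analytic and use no data or computation. The appendices contain all proofs and state the published results on which they rely.

## References

N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, pp. 1749–1783. Elsevier, 1995.

N. Alon and E. R. Scheinerman. Degrees of freedom versus dimension for containment orders. *Order*, 5:11–16, 1988.

Anonymous. DeployRank: Ranking ambiguity and certified choice under missing context linkage. Submitted to ICLR, 2027.

N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay. Quantifying unique information. *Entropy*, 16:2161–2183, 2014.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

X. Cheng and T. Börgers. Diversity, disagreement, and information aggregation. Working paper, 2024.

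H. de Oliveira, Y. Ishii, and X. Lin. Robust aggregation of correlated information. Working paper, 2023.

B. Dushnik and E. W. Miller. Partially ordered sets. *American Journal of Mathematics*, 63:600–610, 1941.

T. Hiraguchi. On the dimension of partially ordered sets. *Science Reports of Kanazawa University*, 1:77–94, 1951.

Y. Kuramochi. Infinite dimensionality of the post-processing order of measurements on a general state space. arXiv:2111.14129, 2021.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

J. B. Sidney, S. J. Sidney, and J. Urrutia. Circle orders, $n$-gon orders and the crossing number. *Order*, 5:1–10, 1988.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

## Guide to the Appendices

Appendix A proves Theorem 1(a), and Appendix B proves parts (b) and (c). Appendix C proves Theorems 2 and 3. The proof of Theorem 2 needs only Appendix A.1.

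## A Complete proof of partial-order shattering

**Proof map.** Lemmas 1 and 2 reduce the problem to individual candidates and contexts. Lemmas 3–5 show that the Blackwell order is locally a cone order and that such orders encode rankings stably. Lemma 6 combines them. The construction then applies Lemma 6 at two scales.

### A.1 Definitions and two reductions

For matrices, $\|\cdot\|$ is the entrywise $\ell_1$ norm and $A^+$ is the Moore–Penrose inverse. For a nonzero nonnegative vector $x$, write $\hat x=x/\mathbf 1^\top x$. With $u(p)=2p-\|p\|_2^2\mathbf 1$, we have
$$\langle x,u(p)-u(p')\rangle=(\mathbf 1^\top x)\bigl(\|\hat x-p'\|_2^2-\|\hat x-p\|_2^2\bigr).\tag{1}$$

The Bayes risk of an experiment is the sum over its columns $x$ of $\phi_\ell(x)=(\mathbf 1^\top x)H_\ell(\hat x)$, with $\phi_\ell(0)=0$. This function is concave and positively homogeneous, so garbling cannot lower risk. If $B=AG$ has the same risk as $A$, strict concavity forces $G$ to merge only columns with equal posteriors, and then $A\preceq B$. Strict dominance therefore gives strictly larger value.

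If $A^i\not\preceq A^j$, Blackwell's theorem supplies a finite decision problem in which $A^i$ is strictly better. Take its induced proper loss and add a small multiple of the Brier loss. The result is a regular strictly proper loss that prefers $i$. This justifies the statements about losses in Section 3.1.

**Lemma 1 (Gluing).** *Let $Q_0$ be a full-support completion with tables $A^m$. Suppose that $\Delta^m_c\mathbf 1=0$ and $\sum_c\Delta^m_c=0$ for all $m,c$. If the $\Delta^m$ are small enough, the same release has a full-support completion with tables $A^m+\Delta^m$, within total variation $\frac12\sum_m\|\Delta^m\|$ of $Q_0$.*

*Proof.* Let $q_j$ be the alphabet size of $Z_j$, and set
$$Q(y,c,z_{1:M})=Q_0(y,c,z_{1:M})+\sum_m\Delta^m_c(y,z_m)\prod_{j\ne m}q_j^{-1}.$$
The $m$th added term vanishes when summed over $c$, and also when summed over $z_m$. It therefore preserves both released laws and every other candidate's table. It adds $\Delta^m$ to table $m$ and has $\ell_1$ norm $\|\Delta^m\|$. Small perturbations preserve positivity. □

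Consider an experiment $A=(A_1\mid\cdots\mid A_k)$ whose block sums $A_c\mathbf 1$ have distinct normalizations $p_c$. Call it *separated* if each column $x$ of each $A_c$ is nonzero and $\hat x$ is strictly closer, in Euclidean distance, to $p_c$ than to any other $p_{c'}$. At a full-support redundancy completion, every column of block $c$ has posterior $p_c$. If these posteriors are distinct, all tables are therefore separated throughout a neighborhood of that completion.

**Lemma 2 (Contexts decouple).** *If $A$ is separated and $B_c\mathbf 1=A_c\mathbf 1$ for all $c$, then $B\preceq A$ if and only if $B_c\preceq A_c$ for all $c$.*

*Proof.* Blockwise garblings combine into a garbling of $A$. Conversely, let $B=AG$, and write $A_{c,z}$ for column $z$ of $A_c$. Then
$$0=\sum_c\langle A_c\mathbf 1-B_c\mathbf 1,u(p_c)\rangle=\sum_{c,z,c',z'}G_{(c,z),(c',z')}\,\langle A_{c,z},u(p_c)-u(p_{c'})\rangle.$$
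By (1), the last inner product is positive when $c\ne c'$. Hence $G$ is block diagonal. □

### A.2 Garbling cones

A cone is *pointed* if it contains no line. The following elementary fact does not involve experiments.

**Lemma 3 (Rankings in a polyhedral cone).** *Let $\Gamma$ be a pointed polyhedral cone with nonempty interior in a space of dimension $d\ge1$. Let $\mathcal P$ be the intersection of $d$ linear orders on $[M]$. There are points $x^1,\dots,x^M$ such that, for $i\ne j$, the difference $x^j-x^i$ lies in $\operatorname{int}\Gamma$ if $i<_{\mathcal P}j$ and lies outside $\Gamma$ otherwise.*

*Proof.* For $d=1$, place the points in order along the ray $\Gamma$.

For $d>1$, choose a facet $\Gamma'=\Gamma\cap\ker f$, where $f$ is linear and nonnegative on $\Gamma$. This facet is a pointed polyhedral cone with nonempty interior in $\ker f$. Induction gives points $y^m\in\ker f$ for $\Gamma'$ and the first $d-1$ orders. Choose $v$ with $f(v)=1$ and put
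$$x^m=y^m+\varepsilon\operatorname{pos}(m)\,v,$$
where $\operatorname{pos}(m)$ is the position of $m$ from the bottom in the last order.

If $y^j-y^i\notin\Gamma'$, it lies outside the closed set $\Gamma$, and so does $x^j-x^i$ for small $\varepsilon>0$. Otherwise $y^j-y^i$ lies in the relative interior of the facet. Near such a point, $\Gamma$ coincides with $\{f\ge0\}$. For small $\varepsilon$, the difference $x^j-x^i$ is then interior if $\operatorname{pos}(j)>\operatorname{pos}(i)$, and is outside $\Gamma$ otherwise. □

For a subspace $S\subseteq\mathbb R^n$, let $E(S)$ be the space of $n\times q$ matrices with columns in $S$ and zero row sums. The first $q-1$ columns identify $E(S)$ with $S^{q-1}$. Let $E_0(S)\subseteq E(S)$ consist of the matrices whose column sums also vanish.

Let $\mathcal L$ be the space of $q\times q$ matrices with zero row sums, and let $\mathcal L_+\subset\mathcal L$ consist of those with nonnegative off-diagonal entries. If the columns of $A$ span $S$, then
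$$X\in E(S)\quad\Longrightarrow\quad A^+X\in\mathcal L\ \text{ and }\ AA^+X=X.\tag{2}$$
Nearby matrices with columns in $S$ also span $S$. The map $A\mapsto A^+$ is continuous on them, since their rank is constant.

Write $B\ll A$ if $B=AG$ for a strictly positive garbling $G$.

**Lemma 4 (Linearization).** *Let $A$ be a positive $n\times q$ matrix whose columns are pairwise nonproportional and span $S$. Then $\mathcal G(A)=A\mathcal L_+$ is a pointed polyhedral cone. Its interior in $E(S)$ consists of the matrices $AL$ with $L\in\mathcal L$ strictly positive off the diagonal. For fixed $X,X'\in E(S)$ and all sufficiently small $\varepsilon>0$:*

*(i) if $X-X'\in\operatorname{int}\mathcal G(A)$, then $A-\varepsilon X'\ll A-\varepsilon X$;*

*(ii) if $X-X'\notin\mathcal G(A)$, then $A-\varepsilon X'\not\preceq A-\varepsilon X$.*

*Proof.* By (2), $L\mapsto AL$ maps $\mathcal L$ onto $E(S)$. Linear maps preserve polyhedral cones and commute with relative interiors of convex sets (Rockafellar, 1970, Theorems 19.3 and 6.6). This gives polyhedrality and the description of the interior.

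In this proof a subscript $z$ denotes a column. Put $u_z=u(\hat A_z)$ and $\psi(X)=-\sum_z\langle X_z,u_z\rangle$. By (1), there is $\gamma>0$ such that, for all $B$ near $A$ and all $L\in\mathcal L_+$,
$$\psi(BL)=\sum_{z\ne z'}L_{zz'}\langle B_z,u_z-u_{z'}\rangle\ge\gamma\sum_{z\ne z'}L_{zz'}.\tag{3}$$
Thus $\psi$ is positive on $\mathcal G(A)\setminus\{0\}$, and the cone is pointed.

For (i), write $X-X'=AL$ with $L$ strictly positive off the diagonal. Set
$$L_\varepsilon=L+\varepsilon(A-\varepsilon X)^+XL.$$
By (2), $L_\varepsilon\in\mathcal L$ and $(A-\varepsilon X)L_\varepsilon=X-X'$. Since $L_\varepsilon\to L$, the matrix $I+\varepsilon L_\varepsilon$ is the required strictly positive garbling for small $\varepsilon$.

For (ii), suppose that $A-\varepsilon X'=(A-\varepsilon X)G_\varepsilon$ for garblings $G_\varepsilon$ along a sequence $\varepsilon\downarrow0$. Then $L_\varepsilon=(G_\varepsilon-I)/\varepsilon$ lies in $\mathcal L_+$ and satisfies $(A-\varepsilon X)L_\varepsilon=X-X'$. By (3), these matrices are bounded. A limit point $L\in\mathcal L_+$ gives $X-X'=AL$, a contradiction. □

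Fix $s$-dimensional subspaces $S_c\ni a_c$ for the contexts $c$ in a set $\mathcal I$. Consider positive $n\times q$ blocks $A^m_c$ with row sums $a_c$ and column span $S_c$. They *stably realize* $\mathcal P$ on $\mathcal I$ if, for all $i\ne j$:

- $i<_{\mathcal P}j$ implies $A^i_c\ll A^j_c$ for every $c\in\mathcal I$;
- $i\not<_{\mathcal P}j$ implies $A^i_c\not\preceq A^j_c$ for some $c\in\mathcal I$.

**Lemma 5 (Stability).** *Stable realization persists when each block $A^m_c$ is changed by a sufficiently small element of $E(S_c)$.*

*Proof.* Positivity and column spans persist. Garblings form a compact set, so $\preceq$ is a closed relation and its failure persists. Finally, suppose that $B=AG$ with $G$ strictly positive, and let $A',B'$ be the perturbed blocks. The matrix $B'-A'G$ is a small element of $E(S_c)$. By (2), $G+(A')^+(B'-A'G)$ is a strictly positive garbling from $A'$ to $B'$. □

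**Lemma 6 (One ranking per dimension).** *Let $w_c\in\mathbb R^q$, $c\in\mathcal I$, be positive probability vectors. Let $U\subseteq\bigoplus_{c\in\mathcal I}E(S_c)$ be a subspace of dimension $d\ge1$. Suppose that $U_0=U\cap\bigoplus_cE_0(S_c)$ projects onto each factor $E_0(S_c)$. For any $d$ linear orders on $[M]$, there are arbitrarily small $X^1,\dots,X^M\in U$ such that the blocks $a_cw_c^\top+X^m_c$ stably realize their intersection on $\mathcal I$.*

*Proof.* Call $F_c\in E_0(S_c)$ *good* if the columns of $a_cw_c^\top+F_c$ are pairwise nonproportional and span $S_c$. Good matrices exist. Indeed, since $2\le s\le q$, we can choose $q$ distinct points $\xi_z$ that affinely span the $(s-1)$-dimensional space $S_c\cap\mathbf 1^\perp$. Translate them so that $\sum_zw_c(z)\xi_z=0$, and take $w_c(z)\xi_z$ as column $z$ of $F_c$. The vectors $a_c+\xi_z$ are distinct, have the same positive sum, and span $S_c$.

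The matrices that are not good are described by vanishing minors, so they form a proper algebraic subset of $E_0(S_c)$. Its preimage in $U_0$ is proper by the projection hypothesis. Hence there are arbitrarily small $F\in U_0$ with every component good. Fix one for which all $A_c=a_cw_c^\top+F_c$ are positive.

The cone $\Gamma=U\cap\prod_c\mathcal G(A_c)$ is pointed and polyhedral. Moreover,
$$-F_c=A_c(\mathbf 1w_c^\top-I)\in\operatorname{int}\mathcal G(A_c)\qquad\text{for every }c.$$
Thus $U$ meets the interior of the product cone. It follows that the interior of $\Gamma$ in $U$ is the nonempty set $U\cap\prod_c\operatorname{int}\mathcal G(A_c)$ (Rockafellar, 1970, Corollary 6.5.1).

Take points $x^m\in U$ from Lemma 3 and put $X^m=F-\varepsilon x^m$. For small $\varepsilon$, Lemma 4 gives stable realization. □

### A.3 Proof of Theorem 1(a): the two-scale construction

*Proof.* We first divide the $D$ dimensions between two groups of contexts. We then prepare finitely many templates and use them to fix the release. The order and the radius enter only in the last two steps.

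Let $w_1,\dots,w_K$ be the rows of the prescribed strictly positive garbling, so that $b=\sum_ca_cw_c^\top$ is informative. Such garblings exist: take all rows equal except at one context whose posterior differs from the prior.

**Dividing the dimensions.** Distinct posteriors imply $r\ge2$. Relabel the contexts so that $a_1,\dots,a_r$ are linearly independent, and call these contexts *anchors*. Choose subspaces as follows.

- If $r\ge s$, let $S=\operatorname{span}\{a_c\}$, and let $S_c\subseteq S$ be any $s$-dimensional subspace containing $a_c$.
- If $r<s$, let $S$ be an $s$-dimensional subspace containing every $a_c$, and let $S_c=S$.

In both cases $S=S_1+\dots+S_r$ has dimension $\max(r,s)$. The sum map
$$\sigma:\bigoplus_{c\le r}E(S_c)\to E(S)$$
is therefore onto. Let $T$ be its kernel, and put
$$d_1=\dim T=(q-1)\bigl(rs-\max(r,s)\bigr),\qquad d_2=(q-1)(K-r)s.$$
Then $d_1\ge2$ and $d_1+d_2=D$.

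**Templates on the anchors.** Let $\Pi_c=I-p_c\mathbf 1^\top$. This matrix projects $S_c$ onto $S_c\cap\mathbf 1^\perp$ along $a_c$. For $F\in T$, write $\Pi F=(\Pi_cF_c)_{c\le r}$, and set $U=\Pi T\subseteq\bigoplus_{c\le r}E_0(S_c)$.

The map $\Pi$ is injective on $T$. If $\Pi F=0$, then $F_c=a_cg_c^\top$ for some vectors $g_c$, and $\sum_{c\le r}a_cg_c^\top=0$. Independence forces every $g_c$ to vanish. Hence $\dim U=d_1$.

To check the projection hypothesis of Lemma 6, fix an anchor $c$ and $X\in E_0(S_c)$.

- If $r<s$, take $F_c=X$, take $F_{c'}=-X$ at one other anchor, and take zero elsewhere.
- If $r\ge s$, write $X=\sum_{e\le r}a_eg_e^\top$. Independence and $X\mathbf 1=0$ give $g_e^\top\mathbf 1=0$. Take $F_c=X-a_cg_c^\top$ and $F_e=-a_eg_e^\top$ for $e\ne c$.

In both cases $F\in T$ and $\Pi_cF_c=X$.

For each $d_1$-tuple of linear orders, Lemma 6 now gives $F^1,\dots,F^M\in T$ such that the blocks
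$$B^m_c=a_cw_c^\top+\Pi_cF^m_c,\qquad c\le r,\tag{4}$$
stably realize their intersection. Fix one such template for each tuple. There are finitely many tuples, so Lemma 5 gives one $\rho>0$ such that every template tolerates blockwise perturbations in $E(S_c)$ of norm less than $\rho$.

**Fixing the release.** Let $\bar a=\sum_ca_c$ and $\bar w=b^\top\mathbf 1$. The matrix $\bar a\bar w^\top-b$ has zero row sums and columns in the span of the anchors. Thus
$$\bar a\bar w^\top-b=\sum_{c\le r}a_ch_c^\top,\qquad h_c^\top\mathbf 1=0.$$
Set $h_c=0$ for $c>r$. Choose $0=\delta_1<\dots<\delta_M<1$ so small that every $w_{m,c}=w_c+\delta_mh_c$ is positive and $\|\delta_ma_ch_c^\top\|<\rho/2$. Define
$$Q_0(y,c,z_{1:M})=a_c(y)\prod_mw_{m,c}(z_m),$$
and release its $(Y,C)$ and $(Y,Z_{1:M})$ margins. This law has full support and satisfies $Y\perp Z_{1:M}\mid C$.

The standalone table of candidate $m$ is
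$$b_m=(1-\delta_m)b+\delta_m\bar a\bar w^\top,$$
which can be made arbitrarily close to $b$. With $\alpha=(1-\delta_{m+1})/(1-\delta_m)\in(0,1)$, we have
$$b_{m+1}=b_m\bigl(\alpha I+(1-\alpha)\mathbf 1\bar w^\top\bigr).$$
Since $b$ is informative, two outcomes have conditional signal laws at positive total variation distance under $b$. Under $b_m$ that distance is multiplied by $1-\delta_m$. Garbling cannot increase it, so $Z_1\succ\dots\succ Z_M$ strictly.

**Shrinking a template.** Now take $\eta>0$ and an order $\mathcal P$ of dimension at most $D$. Write $\mathcal P$ as the intersection of $D$ linear orders, allowing repetitions. Let $\mathcal P_1$ be the intersection of the first $d_1$, and let $F^m$ be their template. For $t>0$, put
$$A^m_c=a_cw_{m,c}^\top+tF^m_c,\qquad c\le r.$$
The matrix $\Theta_c=t^{-1}\Pi_c+p_c\mathbf 1^\top$ is invertible, fixes $a_c$, and maps $S_c$ onto itself. By (4),
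$$\Theta_cA^m_c=B^m_c+\delta_ma_ch_c^\top+t\,p_c\mathbf 1^\top F^m_c.$$
The last two terms lie in $E(S_c)$ and have total norm below $\rho$ for all small $t$. So the blocks $\Theta_cA^m_c$ stably realize $\mathcal P_1$.

An equation $B=AG$ holds exactly when $\Theta_cB=\Theta_cAG$. The blocks $A^m_c$ are positive for small $t$, so they too stably realize $\mathcal P_1$. If $K=r$, take $\Delta^m=tF^m$ and pass to the final paragraph.

**Adding the remaining contexts.** Suppose that $K>r$, and fix a small $t$. Let $\mathcal P_2$ be the intersection of the remaining $d_2$ orders. Apply Lemma 6 with $U=\bigoplus_{c>r}E(S_c)$. Since $w_{m,c}=w_c$ for $c>r$, it gives arbitrarily small $X^m_c$ such that the blocks $a_cw_{m,c}^\top+X^m_c$ stably realize $\mathcal P_2$ on these contexts.

Use a fixed linear right inverse of $\sigma$ to choose $X^m_c\in E(S_c)$ for $c\le r$ with
$$\sum_{c\le r}X^m_c=-\sum_{c>r}X^m_c.$$
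These corrections can be made arbitrarily small after $t$ is fixed. By Lemma 5, the corrected anchor blocks still realize $\mathcal P_1$. Put $\Delta^m=tF^m+X^m$, where $F^m_c=0$ for $c>r$.

In either case $\Delta^m_c\mathbf 1=0$ and $\sum_c\Delta^m_c=0$, and the $\Delta^m$ can be made as small as we wish. Lemma 1 gives a full-support completion within $\eta$ of $Q_0$ in which all tables are separated. By Lemma 2, its contextual order is the intersection of the within-context orders, which is $\mathcal P$. □

## B The matching converse

We use three published results.

- **Quantifier elimination.** A coordinate projection of a semialgebraic set is semialgebraic (Tarski–Seidenberg; Bochnak et al., 1998, Theorem 2.2.1).
- **Sign patterns.** If $\nu\ge v$, then $\nu$ real polynomials of degree at most $\delta$ in $v$ variables take at most $(8e\delta\nu/v)^v$ sign vectors in $\{-,0,+\}^\nu$ (Warren, 1968; Alon, 1995, Proposition 5.5).
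- **Counting orders.** For fixed $d$, there are at least $N^{(d-o(1))N}$ partial orders of dimension at most $d$ on $N$ labeled points (Alon & Scheinerman, 1988).

Call a completion *flat* on a set of candidates if there are $s$-dimensional subspaces $S_c\ni a_c$ that contain the columns of $A^m_c$ for every candidate $m$ in the set. The subspaces may depend on the completion. If $q\ge n$, every completion is flat, with $S_c=\mathbb R^n$.

**Lemma 7 (Counting flat completions).** *Fix a release as in Theorem 1 and $N$ of its candidates. Completions that are flat on these candidates induce at most $N^{(D+o(1))N}$ Blackwell relations on them. The error term depends only on $n,K,q$ and $N$.*

*Proof.* Let $\Lambda(A)=\bigl((A_c\mathbf 1)_c,\sum_cA_c\bigr)$ be the margin map. The release fixes $\beta_m=\Lambda(A^m)$.

Given the subspaces $S_c$, let $W$ be the linear space of tables whose $c$th block has columns in $S_c$. The kernel of $\Lambda$ on $W$ is the kernel of the sum map on $\bigoplus_cE(S_c)$. Its dimension is
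$$(q-1)\Bigl(Ks-\dim\sum_cS_c\Bigr)\le D,$$
because $\sum_cS_c$ contains $S_1$ and every $a_c$.

Choose a linear right inverse $R:\Lambda(W)\to W$ of $\Lambda$, and extend it linearly to all margin vectors. Choose a linear map $J$ from $\mathbb R^D$ onto the kernel. Every flat completion thus has a representation
$$A^m=R\beta_m+Jx_m,\qquad x_m\in\mathbb R^D.\tag{5}$$
Regard the vectors $x_m$ and the entries of $R$ and $J$ as unconstrained variables. There are $DN+O(1)$ of them, and (5) has degree at most two.

By quantifier elimination, the relation $B\preceq A$ is determined by the signs of a finite list of polynomials in $(A,B)$ that depends only on $n,K,q$. After substituting (5), all comparisons are determined by $O(N^2)$ polynomials of bounded degree. The sign-pattern bound gives at most $(O(N))^{DN+O(1)}$ relations. □

*Proof of Theorem 1(b) and (c).* Compare Lemma 7 with the count of orders of dimension at most $D+1$. There is $N=N(n,K,q)$ such that every set of $N$ candidates carries an *excluded order*: an order of dimension at most $D+1$ that is induced by no completion flat on that set.

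Put $H=K(s-1)+1$ and $M_0=HN+H+1$. For $M\ge M_0$, choose disjoint $N$-sets of candidates $I_1,\dots,I_H$ and further candidates $m_0,\dots,m_H$. Define $\mathcal P$ by stacking
$$m_0<I_1<m_1<\dots<I_H<m_H,$$
with an excluded order inside each $I_h$. Put any remaining candidates in a chain on top. Concatenating the linear orders that represent the parts shows that $\mathcal P$ has dimension at most $D+1$.

Suppose that a completion with separated tables realizes $\mathcal P$. By Lemma 2, $i<_{\mathcal P}j$ implies that the column space of $A^i_c$ lies in that of $A^j_c$ for every $c$. Hence the integers
$$\sum_c\operatorname{rank}A^{m_h}_c,\qquad h=0,\dots,H,$$
are nondecreasing. They lie in $[K,Ks]$, which contains only $H$ integers, so the values at $h-1$ and $h$ agree for some $h$.

The candidates $m_{h-1}$ and $m_h$ then have the same column space in every context. Every candidate in $I_h$ lies between them and shares these spaces. Each space contains $a_c$ and has dimension at most $s$, so it can be enlarged to dimension $s$. The completion is therefore flat on $I_h$, contradicting the choice of its order. All tables are separated near a full-support redundancy completion, which proves (b).

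If $q\ge n$, then $s=n\ge r$ and $D=n(K-1)(q-1)$. Every completion is flat on $I_1$, so none realizes $\mathcal P$. Lemma 7 with $N=M$ bounds the number of realized orders by $M^{(D+o(1))M}$. Part (a) and the count of orders give $M^{(D-o(1))M}$ in every neighborhood of $Q_0$. Since $M^M=(M!)^{1+o(1)}$, this proves (c). □

## C Arbitrary releases and arbitrary orders

### C.1 Proof of Theorem 2: every redundancy completion

*Proof.* Label the contexts so that $p_1,\dots,p_k$ are the distinct posteriors. For $c\in[k]$, let $c^+$ and $c^-$ be its cyclic successor and predecessor. Under $Q_0$, the blocks have the form $a_cw_{m,c}^\top$ with positive probability vectors $w_{m,c}$. Let $2\mu$ be the smallest entry of these vectors. Let $h_m=(1,-1,0,\dots,0)^\top$, with length equal to the alphabet size of $Z_m$.

**The perturbation.** Write $\mathcal P$ as the intersection of $k$ linear orders. Let $\operatorname{pos}_c(m)$ be the position of $m$ from the bottom in order $c$. For $0<t\le\mu$, put
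$$t_{m,c}=t\,(\lambda\mu)^{M-\operatorname{pos}_c(m)}.$$
For each $c\in[k]$, transfer $t_{m,c}\,a_{c^+}h_m^\top$ from block $c^+$ to block $c$. The new blocks are
$$A^m_c=a_cv_{m,c}^\top+t_{m,c}\,a_{c^+}h_m^\top,\qquad v_{m,c}=w_{m,c}-t_{m,c^-}h_m.$$
Each $v_{m,c}$ is a probability vector with entries at least $\mu$. Blocks with $c>k$ are unchanged. For small $t$, Lemma 1 gives a full-support completion with these tables within $\eta$ of $Q_0$.

**Dominance.** Suppose that $i$ is below $j$ in order $c$. Then $\theta=t_{i,c}/(\lambda t_{j,c})\le\mu$. Let $g=(1,0,\dots,0)^\top-v_{j,c}(1)\mathbf 1$. This vector has entries in $[-1,1]$ and satisfies $v_{j,c}^\top g=0$ and $h_j^\top g=1$. Therefore
$$G=\mathbf 1v_{i,c}^\top+\theta\,gh_i^\top$$
is a garbling, and $A^j_cg=t_{j,c}a_{c^+}$. It follows that
$$A^i_c=\lambda A^j_cG+(1-\lambda)a_cv_{i,c}^\top=A^j_c\bigl(\lambda G+(1-\lambda)\mathbf 1v_{i,c}^\top\bigr).\tag{6}$$
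If $i<_{\mathcal P}j$, this holds for every $c\le k$. In each remaining context, both blocks have rank one and are garblings of each other. Thus $A^i\preceq A^j$.

**The value gap.** Define the value of a block with row sums $a_c$ as $\phi_\ell(a_c)$ minus its Bayes risk. This value is convex in the block, does not increase under garbling, and vanishes on rank-one blocks. By (6), the value of $A^i_c$ is at most $\lambda$ times that of $A^j_c$. Summing over contexts gives $V^*_{i,\ell}(C)\le\lambda V^*_{j,\ell}(C)$. Each block with $c\le k$ has rank two, so strict concavity gives $V^*_{i,\ell}(C)>0$.

**No other comparisons.** Merge contexts with equal posteriors into $k$ larger blocks by placing their columns side by side. For small $t$, all tables are separated with respect to these blocks. Choose $\xi_c$ with $\xi_c^\top a_c=0$ and $\xi_c^\top a_{c^+}=1$. Multiplying candidate $m$'s $c$th merged block on the left by $\xi_c^\top$ gives a row vector of $\ell_1$ norm $2t_{m,c}$. Garbling cannot increase this norm. By Lemma 2, $A^i\preceq A^j$ therefore forces $t_{i,c}\le t_{j,c}$ for every $c\le k$, which means $i\le_{\mathcal P}j$. □

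### C.2 Proof of Theorem 3: the linear threshold

*Proof.* Every partial order on $M$ points has dimension at most $\max(2,M/2)$ (Hiraguchi, 1951). For binary outcomes, $D=2(K-1)(q-1)\ge2$. Theorem 1(a) gives the first claim.

The converse follows the crossing-number method of Sidney et al. (1988). A small random family of subsets keeps the number of points linear.

For a binary-outcome experiment $A$, define
$$f_A(\tau)=\sum_z\bigl[A(1,z)-\tau\{A(0,z)+A(1,z)\}\bigr]_+,\qquad0\le\tau\le1.$$
For experiments with the same prior, $B\preceq A$ if and only if $f_B\le f_A$ (Blackwell, 1953). For a contextual experiment, $f_A$ is continuous and piecewise linear with at most $Kq$ breakpoints. Its values at $0$ and $1$ depend only on the prior.

**The order.** For large $M$, put
$$\varepsilon=M^{-1/4},\qquad L=\lceil\varepsilon^{-2}\ln M\rceil,\qquad k=\lfloor M/2\rfloor-L.$$
Choose subsets $J_1,\dots,J_L\subseteq[k]$ independently and uniformly. Say that a subset *splits* a pair if it contains exactly one member. By Hoeffding's inequality, a given pair is split by fewer than $(1/2-\varepsilon)L$ of the subsets with probability at most $e^{-2\varepsilon^2L}\le M^{-2}$. A union bound lets us fix subsets for which every pair is split at least $(1/2-\varepsilon)L$ times.

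Take the singletons of $[k]$, the sets $J_l$, and the complements of all these sets, ordered by inclusion. There are at most $2k+2L\le M$ sets. Add isolated points to reach $M$.

**Counting crossings.** Suppose that a completion realizes this order, and write $f_J$ for the function of the candidate assigned to a set $J$. Since $\{i\}\not\subseteq[k]\setminus\{i\}$, there is $\tau_i\in(0,1)$ with
$$f_{\{i\}}(\tau_i)>f_{[k]\setminus\{i\}}(\tau_i).$$
Let $g_l=f_{J_l}-f_{[k]\setminus J_l}$. If $i\in J_l$, then $\{i\}\subseteq J_l$ and $[k]\setminus J_l\subseteq[k]\setminus\{i\}$, so $g_l(\tau_i)>0$. Likewise, $g_l(\tau_i)<0$ if $i\notin J_l$.

Every pair is split by some $J_l$, so the $\tau_i$ are distinct. Sort them and average over the $k-1$ consecutive pairs. Some $g_l$ changes sign at least $(1/2-\varepsilon)(k-1)$ times.

This function vanishes at $0$ and $1$. Each maximal interval on which it is nonzero therefore contains a breakpoint, and $g_l$ has at most $2Kq$ breakpoints. Hence
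$$2Kq\ge(1/2-\varepsilon)(k-1)=(1/4-o(1))M,$$
which is the stated bound. □
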